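# Learning of Primitive Formal Ordered Tree Systems via Queries: The Exact Condition on Facts and the Case of One Edge Label

Claude

*Autonomous unpublished manuscript*

**Abstract.** A primitive Formal Ordered Tree System (pFOTS) is a logic program that generates labeled ordered trees. Uchida et al. showed that one rule over a fixed pFOTS with at least two facts is learnable from a positive example with $N$ edges and $O(N^2)$ membership queries. They left the case of one edge label open. For fixed backgrounds over finite alphabets, we determine exactly which sets of facts guarantee polynomial learnability. If every predicate derives at least two one-edge trees, and no two predicates derive the same set of them, then $O(N^2)$ queries suffice, and a zero-error randomized learner needs only $O(N\log^2N)$ in expectation. Every other nonempty set of facts extends to a background that requires $2^{\Omega(N)}$ queries, even if equivalence and subset queries are allowed. In particular, one edge label does not suffice in general. We show that it does suffice, with the same upper bounds, for the background that generates all ordered trees.

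## 1 Introduction

Ordered trees are a standard model of structured documents, and tree patterns with variables describe what such documents have in common. Formal Graph Systems [10] are logic programs over graph patterns. Uchida, Matsumoto, Shoudai, Suzuki and Miyahara [9] specialized them to ordered trees under the name pFOTS. In their learning problem, a known program, the *background*, specifies what may be substituted for a variable, and one further rule must be identified in the query learning model [1].

Their main theorem treats a background with one predicate and at least two edge labels. It identifies the rule from one positive example with $N$ edges using $O(N^2)$ membership queries. The algorithm recognizes variables by changing edge labels, so two labels must occur in facts. For several predicates they obtain $O(N^4)$ queries under an additional hypothesis, their Condition 2. They pose the case of one edge label as an open problem.

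In this paper, we find out how far these hypotheses can be weakened. Firstly, we replace them by one weaker condition on facts, called *separation*. Under it we give a quadratic deterministic bound and a nearly linear randomized bound for any number of predicates. Secondly, we extend the theorem to one edge label when the background generates all ordered trees. Thirdly, we prove that no weaker condition on facts suffices: any nonempty set of facts that violates separation belongs to some background requiring exponentially many queries. This answers the one-label problem for a single target rule in the negative, for all three query types of [9] together.

Learning by shrinking one positive example was used for string patterns by Matsumoto and Shinohara [4]. Matsumoto et al. [6] obtained a linear number of queries for regular string patterns. For tree patterns with height-bounded variables, Matsumoto and Shoudai [5] gave a polynomial algorithm, again assuming two edge labels. Suzuki et al. [8] treated ordered tree patterns, including those over one label, by inductive inference from positive data. Shoudai et al. [7] study the different problem of learning a whole clause system by distributional methods.

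## 2 Formal Ordered Tree Systems

Let $\Sigma$, $\Lambda$ and $\Pi$ be nonempty finite sets of node labels, edge labels and predicate symbols. A *pattern* is a rooted ordered tree with at least one edge and with node labels in $\Sigma$. Each edge is either a *constant*, with a label in $\Lambda$, or a *variable*, with a type in $\Pi$. A pattern without variables is simply a *tree*. We write $|t|$ for the number of edges of $t$, including variables.

In a primitive rule of [9], the variables of the head are distinct, and the body assigns a predicate to each of them. We therefore write a rule as $p\leftarrow H$, where $H$ is a pattern. Its points of attachment are the root of $H$ and one leaf, the *port*. In [9] these are indicated by the two node labels $pointer(p)$, which we take to mark exactly these two nodes. A rule is a *fact* if $H$ is one constant edge. Every other rule has at least one variable.

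To apply $p\leftarrow H$ to a variable $(u,v)$ of type $p$, delete the variable and identify the root and port of a copy of $H$ with $u$ and $v$. These two nodes keep their labels. The children of the root of $H$ take the former place of $v$ among the children of $u$.

A *background* $\Gamma$ is a finite set of rules over $\Pi$. It is a *pFOTS* if $|\Pi|=1$. For a pattern $\pi$, let $L(\pi)$ be the set of trees derivable from $\pi$ by $\Gamma$. This is the language $\mathcal L(\Gamma\cup\{r\leftarrow\pi\},r)$ of [9], where $r\notin\Pi$.

Let $F(p)\subseteq\Lambda$ be the set of labels of the one-edge trees derivable from $p$. These are the labels of the facts of $p$, unless some rule has a single variable as its head. If such rules occur, we count the one-edge trees that they derive as facts too.

**Definition 1.** A background is *separating* if $|F(p)|\ge2$ for all $p\in\Pi$, and $F(p)\ne F(q)$ whenever $p\neq q$.

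A pFOTS with two facts is separating. Condition 2 of [9] asks that each $F(p)$ contain two labels that do not both belong to any other $F(q)$. It implies separation. The converse fails, since separation allows $F(p)\subsetneq F(q)$.

**Definition 2.** A pFOTS with $|\Lambda|=1$ is *full* if, for some nonempty $\Sigma_0\subseteq\Sigma$, its predicate derives exactly the trees with a port in which all nodes other than the root and port have labels in $\Sigma_0$.

For example, take the fact together with all rules whose head consists of two variables and whose third node has a label in $\Sigma_0$. Over this background, variables stand for arbitrary trees, as in the term tree patterns of [8].

## 3 Learning of Primitive Formal Ordered Tree Systems via Queries

The background and the alphabets are fixed and known, and constants in asymptotic notation may depend on them. The *target* is a rule $r\leftarrow\pi$. Trees in $L(\pi)$ are *positive*. The learner receives one positive tree with $N$ edges and must output a pattern with language $L(\pi)$.

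A **membership query** asks whether a tree is positive. A **subset query** asks whether $L(\beta)\subseteq L(\pi)$ for a pattern $\beta$. An **equivalence query** asks whether $L(\beta)=L(\pi)$. The last two return a counterexample when the answer is no, and they appear only in our lower bound. Table 1 compares our results with those of [9].

**Table 1.** Membership queries for learning one rule from one positive example.

| Background | Uchida et al. [9] | This paper |
|---|---|---|
| One predicate, at least two facts | $O(N^2)$ | $O(N\log^2N)$ expected (Th. 1) |
| Several predicates, Condition 2 | $O(N^4)$; $O(N^2)$ for disjoint pFOTSs | $O(N^2)$; $O(N\log^2N)$ expected (Th. 1) |
| Separating, without Condition 2 | Not treated | $O(N^2)$; $O(N\log^2N)$ expected (Th. 1) |
| One edge label, full | Open | $O(N^2)$; $O(N\log^2N)$ expected (Th. 2) |
| One edge label, general | Open | $2^{\Omega(N)}$ for some $\Gamma$ (Cor. 2) |

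**Theorem 1.** *Let $\Gamma$ be a fixed separating background. Given one positive example with $N$ edges, a deterministic algorithm identifies the target using $O(N^2)$ membership queries. A randomized algorithm that is always correct does so using $O(N\log^2N)$ membership queries in expectation. Both run in polynomial time.*

**Theorem 2.** *The conclusions of Theorem 1 also hold when $|\Lambda|=1$ and $\Gamma$ is a fixed full pFOTS.*

**Theorem 3.** *Let sets $F_p\subseteq\Lambda$ $(p\in\Pi)$ be given, not all empty. Suppose that one of them has fewer than two elements or that two of them are equal. Then there is a background with $F(p)=F_p$ for all $p$ that has the following property for every $k\ge4$.*

*There is a tree with $N=3k+1$ edges such that any learner that identifies every target containing this positive example, with probability at least $1/2$, makes at least*
$$\tfrac12(5/4)^{k-3}-1$$
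*queries in the worst case. This holds even with membership, subset and equivalence queries and unlimited computation.*

**Corollary 1.** *Fix sets $F_p$ $(p\in\Pi)$, not all empty. Targets are learnable from one positive example and polynomially many membership queries over every background with these fact sets if and only if the sets are pairwise distinct and each has at least two elements.*

**Corollary 2.** *For $|\Lambda|=1$ and any number of predicates, some fixed background requires $2^{\Omega(N)}$ membership, subset and equivalence queries. It can be chosen as a union of pFOTSs with distinct predicates.*

Theorem 3 also shows that the hypothesis $|\Lambda|\ge2$ in [9] must be read as requiring two facts. The mere existence of a second label does not help.

### 3.1 Finding a Smallest Positive Tree

In this subsection we assume only that every $F(p)$ is nonempty. Put $m=|\pi|$. The smallest positive trees have $m$ edges and arise by replacing each variable of $\pi$ with one edge. The *excess* of a positive tree $t$ is $|t|-m$. Let $\kappa\ge2$ bound the sizes of the heads in $\Gamma$.

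Take one or more consecutive child edges of a node $u$ of $t$. These *top edges*, together with all edges below them, form a *forest* with *top node* $u$. A *piece* is a forest, or a forest minus all edges below one of its internal nodes $v\ne u$. In the latter case $v$ is the *hole*. Let $T(e)$ be the forest whose only top edge is $e$.

A *reduction at a piece $Q$* replaces $Q$ with a tree having at most $2\kappa$ edges and fewer edges than $Q$. The new tree is attached by its root at the top node, and by a leaf at the hole if there is one. There are $O(1)$ reductions at $Q$, and each removes at least $|Q|/(2\kappa+1)$ edges. We call $Q$ *reducible* if one of them gives a positive tree.

Fix a derivation of $t$ from $\pi$. Every constant or variable occurring in it yields a piece of $t$, called a *block*. Two blocks are disjoint or nested, and every single edge is a block. A block with at least two edges is *proper*.

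For a proper block $M$, consider the rule applied to the last variable that yields $M$. The edges of its head partition $M$ into at most $\kappa$ smaller blocks, the *parts* of $M$. If an edge $e$ lies in a proper block, let $M(e)$ be the smallest such block. Then $\{e\}$ is a part of $M(e)$.

**Lemma 1.** *A piece that is a disjoint union of at most $2\kappa$ blocks, at least one of them proper, is reducible.*

*Proof.* For each of these proper blocks, let the variable that yields it derive one edge instead. The result is positive and is a reduction at the piece. ∎

We now associate a small family of pieces with each edge. Let $\mathcal Q(e)$ consist of:

- **(Q1)** the pieces whose only top edge is $e$;
- **(Q2)** the forests whose top edges end immediately to the left of $e$ or begin immediately to its right;
- **(Q3)** the pieces that contain $e$, have at most $\kappa+1$ top edges, contain at most $\kappa$ edges of $T(e)$, and have their hole, if any, at the lower end of an edge of $T(e)$.

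**Lemma 2.** *The tree $t$ has $O(|t|)$ pieces of size at most $\kappa$. Each $\mathcal Q(e)$ has $O(s)$ members of size at most $s$.*

*Proof.* A piece is determined by its leftmost top edge and its shape. This proves the first claim.

For (Q1), the bound is immediate if $|T(e)|\le2s$. Otherwise each possible hole has more than half of $T(e)$ below it. These holes lie on one downward path and give pieces of distinct sizes. For (Q2), there are at most two forests of each size.

A piece in (Q3) is determined by its top edges and its intersection with $T(e)$. There are at most $s$ choices for the top edge that equals $e$ or lies above it, and $O(1)$ choices for the remaining data. ∎

Call $e$ *big* if $|T(e)|>\kappa$, and *small* otherwise. Let $\operatorname{side}(e)$ be the sum of $|T(e')|$ over the siblings $e'\neq e$ of $e$. For an edge $x$, form a set $A(x)$ of at most $8\kappa$ edges as follows, omitting edges that do not exist.

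1. Take $x$ and its $\kappa-1$ nearest ancestor edges.
2. For each of these, add its parent edge and its nearest big sibling on each side.
3. For each edge obtained so far, add its nearest proper ancestor $e$ with $\operatorname{side}(e)>\kappa$.

Both $A(x)$ and $\mathcal Q(e)$ are computed from $t$ alone.

**Lemma 3.** *If $x$ lies in a proper block $P$, then for some $e\in A(x)$ the family $\mathcal Q(e)$ contains a reducible piece of size at most $|P|+\kappa$.*

*Proof.* We first find $e\in A(x)\cap P$ with one of the following properties.

- **(a)** The edge $e$ is a top edge of $M(e)$, and all top edges of $M(e)$ are small.
- **(b)** The edge $e$ is big and $\operatorname{side}(e)>\kappa$.
- **(c)** The edge $e$ is big, and $e$ and all its ancestors in $M(e)$ have side at most $\kappa$.

If $x$ is big, put $y=x$. Otherwise let $x'$ be the highest small edge of $P$ among $x$ and its ancestors. It is taken in step 1. If $x'$ satisfies (a), we are done. If not, either the parent edge of $x'$ belongs to $M(x')\subseteq P$ and is big, or $M(x')$ contains a big sibling of $x'$. In the latter case it contains the nearest big sibling on that side. So step 2 supplies a big edge $y\in P$.

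If $y$ or one of its ancestors in $P$ has side greater than $\kappa$, the nearest such edge belongs to $A(x)$ and satisfies (b). Otherwise $y$ satisfies (c).

Put $M=M(e)\subseteq P$. Let $C$ be the union of the parts of $M$ at or below $e$. Let $S_L$ and $S_R$ be the unions of the parts at or below its left and right siblings. If $C$ contains a proper part, it is a reducible piece of type (Q1), by Lemma 1. So assume it does not. Then $|C|\le\kappa$.

In cases (b) and (c) we have $C\ne T(e)$. Thus the hole of $M$ lies below $e$, and each of $S_L,S_R$ is empty or a forest. In case (a), fewer than $\kappa$ edges lie below the hole of $M$, if it has one. In every case, therefore, a nonempty $S_L$ or $S_R$ becomes a forest of type (Q2) after adding fewer than $\kappa$ single edges. If it contains a proper part, Lemma 1 applies. We may thus assume $|S_L\cup C\cup S_R|\le\kappa$.

In case (a), the forest on the top edges of $M$ is now of type (Q3). It consists of $M$ and fewer than $\kappa$ further edges, so it is reducible.

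In case (b), $e$ must be a top edge of $M$, since otherwise $\operatorname{side}(e)=|S_L|+|S_R|\le\kappa$. Hence $M$ has at most $\kappa$ top edges. In case (c), one top edge of $M$ has side at most $\kappa$, so there are at most $\kappa+1$ top edges. In both cases $M$ itself is reducible and of type (Q3).

All pieces used have size at most $|M|+\kappa$. ∎

The last loop of the following algorithm is essentially the shrinking loop of [9]. The preceding stages make it terminate quickly.

**Algorithm 1** *SHRINK*

```
Input: a positive tree t with N edges.
Output: a smallest positive tree.

for D = 2^⌊log₂ N⌋, ..., 4, 2, 1 do                     // a stage
    repeat                                              // a round
        draw R = ⌈4(|t|/D) ln(2N)⌉ edges of t independently and uniformly;
        for s = 1, 2, 4, ... while s < 2(2D + κ + 1) do
            query the reductions at all pieces of size ≤ s in Q(e),
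                for all e in A(x) and all drawn edges x;
            at the first yes, replace t by that tree and end the round;
    until a round receives no yes;
while a query finds a positive reduction at a piece of size ≤ κ do
    replace t by that tree;
output t;
```

**Lemma 4.** *SHRINK always returns a positive tree with $m$ edges, in polynomial time and with $O(N\log^2N)$ expected queries. Its last loop alone does so with $O(N^2)$ queries.*

*Proof.* If the excess is positive, a smallest proper block has at most $\kappa$ edges and is reducible. Thus the last loop stops exactly at size $m$. By Lemma 2, each of its iterations costs $O(N)$ queries. This proves correctness and the deterministic bound.

There are at most $2N$ rounds, each costing $O(RD)=O(N\log N)$ queries. Hence every run uses $O(N^2\log N)$ queries and polynomial time.

Fix a derivation of the current tree before each round. Call the round *unlucky* if the excess exceeds $D$ but no drawn edge lies in a proper block. When the excess exceeds $D$, more than $D$ edges lie in proper blocks. So a round is unlucky with probability at most $e^{-RD/|t|}\le(2N)^{-4}$. Runs containing an unlucky round contribute $O(1)$ to the expectation.

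Consider a run without unlucky rounds. We claim that stage $D$ starts with excess at most $2D$ and ends with excess at most $D$. The first stage starts in this way. During such a stage, every block has at most $2D+1$ edges. By Lemma 3, every round succeeds while the excess exceeds $D$, and the claim follows by induction.

A round that succeeds at scale $s$ costs $O(Rs)$ queries. Its successful piece has more than $s/2$ edges, since smaller pieces were tried earlier. So the cost is $O(R)$ per edge removed. The stage removes at most $2D$ edges and has one unsuccessful round, so it costs $O(N\log N)$ queries. There are $O(\log N)$ stages, and the last loop starts with excess at most one. ∎

### 3.2 Recovering the Rule

Let $t_0$ be the tree given by Lemma 4. It has the shape and node labels of $\pi$, so we identify their nodes and edges.

*Proof of Theorem 1.* For each edge $e$ of $t_0$, query all trees obtained by changing the label of $e$. These have $m$ edges. Hence the set of labels that keep the tree positive is $\{\mu\}$ if $e$ is a constant labeled $\mu$, and is $F(p)$ if $e$ is a variable of type $p$. By separation, these $O(m)$ queries determine $\pi$. ∎

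With one edge label, relabeling gives no information, so we change the shape instead. Let $\Gamma$ be full. For an edge $e=(u,v)$ of $t_0$ and each $\circ\in\Sigma_0$, consider the following six trees. All new nodes have label $\circ$.

- **(T1)** Insert a leaf edge immediately to the left of $e$, or immediately to its right.
- **(T2)** Subdivide $e$ by a node $w$.
- **(T3)** Subdivide $e$ by a node $w$, and give $w$ a leaf as a second child.
- **(T4)** Insert a path of two edges, with middle node $w$, immediately to the left of $e$, or immediately to its right.

We say that $e$ *passes* if all these trees are positive, for every $\circ\in\Sigma_0$. Every variable passes. A constant can also pass, because distinct patterns over one label may be equivalent, a phenomenon treated in [8]. The next lemma shows that this does no harm.

**Lemma 5.** *Turning all passing constants of $\pi$ into variables does not change $L(\pi)$.*

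*Proof.* Let $e=(u,v)$ be a passing constant. A derivation of a test tree gives an injection $\varphi$ from the nodes of $\pi$ to the nodes of that tree. It preserves labels, ancestors, left-to-right order, leaves and internal nodes. It maps constant edges to edges, and adjacent constant siblings to adjacent siblings. A node cannot lose children, and it gains children only if one of its child edges is a variable.

We use the following observation. Suppose that $v$ is internal, and that the test tree has exactly one new internal node $w$, which immediately precedes $v$ among the internal nodes in preorder. Then $\varphi(v)\in\{w,v\}$, because the $i$th internal node must map to the $i$th or the $(i+1)$st.

*Step 1.* In (T1) there is no new internal node, so $\varphi$ fixes all internal nodes. Since $u$ gains a child, it has a variable child edge. In particular, $u$ has at least two children.

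*Step 2.* In (T2), $\varphi(v)=v$ would give $\varphi(u)=w$, which has only one child. Thus $\varphi(v)\ne v$. There is no new leaf, so $\varphi$ fixes all leaves, and $v$ is internal. By the observation, $\varphi(v)=w$. Hence $v$ has label $\circ$ and exactly one child edge, say $z$. This holds for every $\circ\in\Sigma_0$, so $\Sigma_0=\{\circ\}$.

*Step 3.* Return to the left version of (T1), where we now know that $\varphi(v)=v$. Take the maximal run of constant leaf edges immediately to the left of $e$, and let $i\ge0$ be its length. Each of these edges is mapped one place to the right, so all their leaves have label $\circ$. One leaf edge remains to the left of their images. It must come from the preceding sibling in $\pi$, which therefore exists and, by maximality of the run, is a variable.

The same argument applies on the right. Thus the child edges of $u$ include a consecutive sequence
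$$x,\quad i\text{ constant leaf edges},\quad e,\quad j\text{ constant leaf edges},\quad y,$$
where $x,y$ are variables and these $i+j$ leaves have label $\circ$.

*Step 4.* The node $u$ has at least three children, so in (T3) it cannot map to $w$. Therefore $\varphi(v)=w$. Since $v$ gains a child, $z$ is a variable.

*Step 5.* Suppose $i>0$, and consider the left version of (T4). If $\varphi(v)=v$, the constant leaf edge preceding $e$ would map to $(u,w)$, which is not a leaf edge. So $\varphi(v)=w$. It follows that $z$ ends in a leaf labeled $\circ$. Also $j=0$, because the edge following $(u,w)$ is not a leaf edge. The case $j>0$ is symmetric.

Now make $e$ a variable and take any derivation from the resulting pattern. We derive the same tree with $e$ constant.

Suppose $i=j=0$. In the tree substituted for $e$, use the first edge of the path to the port as the constant $e$. Assign the forests to its left and right to $x$ and $y$. Prepend everything below that edge to the tree substituted for $z$.

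Suppose $i>0$. Together $e$ and $z$ produce a forest whose nodes below $u$ all have label $\circ$, and one of its top edges is not a leaf edge. Use the first such edge as $e$, and assign everything below it to $z$. At least $i$ leaf edges precede it, counting the original constants. Use the last $i$ as the constants and assign the others to $x$. Assign the rest of the forest to $y$. The case $j>0$ is symmetric.

All these assignments are allowed because $\Gamma$ is full. By Step 2, no constant leaf edge passes. The configurations just found therefore persist when other passing constants become variables, and we can convert them one at a time. ∎

*Proof of Theorem 2.* Compute $t_0$, perform the $O(m)$ tests, and output $t_0$ with exactly the passing edges as variables. By Lemma 5, its language is $L(\pi)$. ∎

### 3.3 The Lower Bound

We construct exponentially many targets such that every tree belongs either to all their languages or to an exponentially small fraction of them.

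Under the hypothesis of Theorem 3, we can choose $p$ with $F_p\ne\emptyset$ such that one of the following holds:

- **(i)** $|F_p|=1$;
- **(ii)** $F_q=F_p$ for some $q\ne p$;
- **(iii)** $F_q=\emptyset$ for some $q$.

**Words and their codes.** We use words over four auxiliary letters $a,b,c,d$. A *code* of $w_1\cdots w_\ell$ is a downward path with edges numbered $0,\dots,\ell$, together with some extra leaves. The $i$th inner node has $0$, $1$, $2$ or $3$ extra leaves to the left of the path, according as $w_i$ is $a$, $b$, $c$ or $d$. Edge labels are arbitrary elements of $F_p$. All nodes have one fixed label, except that the ends of the path may carry the pointer labels of [9]. The lower end is the port.

A code determines its word. Substituting a code of $x$ for path edge $i$ inserts $x$ after the $i$th letter.

Give $a$ weight $1$, give $d$ weight $-1$, and give $b$ and $c$ weight $-11$. Occurrences of $b$ and $c$ are *tokens*. A word is *balanced* if its weight is zero. It is *spaced* if it has the form
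$$a^i\tau_1a^{14}\tau_2\cdots a^{14}\tau_ra^j,\qquad r\ge1,\quad\tau_h\in\{b,c\}.\tag{1}$$
The *height* of a token in a word is the weight of the prefix before it. If (1) is balanced, then $i+j=14-3r$. Hence $i\le11$, the length $12r$ is at most $48$, and all heights lie between $0$ and $11$.

In a balanced spaced word, call a token *low* if its height is $0$ or $1$, and *high* if its height is $10$ or $11$. Call it *matched* if it is a $b$ at height $6$ or a $c$ at height $5$. All other tokens are *bad*.

A word is *forbidden* if it is balanced, is spaced, and contains a bad token. Let $K$ be the set of balanced words that are not forbidden. A bad token has height between $2$ and $9$, so
$$\text{every forbidden word has a prefix and a suffix of weight at least }2.\tag{2}$$

**The background.** Let $\Gamma$ contain the prescribed facts and the following rules for $p$. Their constant edges are labeled in all possible ways from $F_p$.

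- **(R1)** For each balanced $u$ with $49\le|u|\le3000$, take a code of $u$ in which all path edges are variables of type $p$.
- **(R2)** For each nonempty $u\in K$ with $|u|\le48$, take a code of $u$ with one variable of type $p$. It is the path edge just after the first letter other than $a$.

In case (iii), also add the rules for $q$ whose head is a path of two edges: a variable of type $p$ above a constant from $F_p$. All these rules are primitive and have at least two edges. Thus $\Gamma$ has the prescribed fact sets.

**Lemma 6.** *The predicate $p$ derives exactly the codes of the words in $K$.*

*Proof.* Every derived tree codes a balanced word. Facts give the empty word, and (R1) gives words too long to be forbidden. Suppose that (R2) gives a forbidden word by inserting a balanced word $x$ into $u$. Then $x$ is nonempty and follows a token. It must be a balanced spaced word beginning with $a^{14}$, contrary to $i\le11$.

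Conversely, let $w\in K$. If $|w|\le48$, facts and (R2) derive its codes. For longer words we use induction.

A shortest nonempty balanced factor of any word has length at most $12$. Indeed, its prefix weights form a cyclic walk that repeats no value. The walk rises by unit steps, so it visits all its values on the way from its minimum to its maximum. The next step must return to the minimum, and this step falls by at most $11$.

Delete such factors from $w$ until between $49$ and $60$ letters remain. This gives
$$w=x_0u_1x_1\cdots u_rx_r,\qquad49\le r\le60,$$
where the $u_h$ are letters, and $u_1\cdots u_r$ and all $x_h$ are balanced. Put the forbidden words among the $x_h$ back into $u_1\cdots u_r$. The resulting balanced word has length between $49$ and $60+61\cdot48<3000$. Apply its rule (R1). The remaining $x_h$ are shorter words of $K$ and are derived by induction. Facts fill the other variables. ∎

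**The targets.** Put $n=3k$. For $Y\subseteq\{0,\dots,n\}$, let $W(Y)$ be the set of words obtained from $a^n$ by inserting a word of $K$ after the $y$th letter, for every $y\in Y$. All these words have weight $n$. Let $\mathcal Y$ consist of the sets $Y$ that contain $0$ and $n$ and whose consecutive elements differ by at most $2$.

For $Y\in\mathcal Y$, obtain $\pi_Y$ from a code of $a^n$ by making the edges numbered by $Y$ variables of type $p$. In case (i), leave the other edges constant. In case (ii), make them variables of type $q$. In case (iii), replace each of them, together with the variable just above it, by one variable of type $q$.

In every case, $L(\pi_Y)$ is the set of codes of $W(Y)$. A code of $a^n$ is a common positive example with $3k+1$ edges.

Call a word a *key* if it has weight $n$ and has the form (1) with $i,j\le9$.

**Lemma 7.** *Every word of weight $n$ that is not a key belongs to $W(Y)$ for all $Y\in\mathcal Y$.*

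*Proof.* Let $w$ have weight $n$, and suppose $w\notin W(Y)$. Regard its prefix weights as the levels of a walk from $0$ to $n$. The walk rises by unit steps, so it visits each $y\in Y$. Let $\alpha_y$ and $\omega_y$ be the first and last times at level $y$, and let $w_y$ be the factor between them. Note that $\alpha_0=0$ and $\omega_n=|w|$.

Let $y<y'$ be consecutive in $Y$, and put $g=y'-y\le2$. Before time $\alpha_{y'}$ all levels are below $y'$, so no falling step ends at $y'-1$. The factor from $\alpha_y$ to $\alpha_{y'}$ therefore has the form $xa^g$, where $x$ is balanced and has no prefix of weight greater than $1$. By (2), $x\in K$.

Symmetrically, all levels after $\omega_y$ exceed $y$. The factor from $\omega_y$ to $\omega_{y'}$ is $a^gx'$, where $x'$ is balanced and has no suffix of weight greater than $1$. Again $x'\in K$.

If some $w_y$ were in $K$, we could cut $w$ at the first visits up to level $y$ and at the last visits from level $y$ onward. This would show $w\in W(Y)$. Hence every $w_y$ is forbidden.

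For consecutive $y<y'$, a bad token of $w_y$ starts at level at least $y+2\ge y'$ and ends below $y'$. It therefore also lies in $w_{y'}$. Thus the factors $w_y$ form a chain from a prefix of $w$ to a suffix of $w$, in which neighbors share a token. They cover $w$, and any two consecutive tokens of $w$ lie in a common factor. So $w$ is spaced.

Heights increase along a spaced word. Since $w_0$ has a bad token, its first token has height at most $9$, which gives $i\le9$. Since $w_n$ has a bad token, its last token has height $11-j\ge2$, which gives $j\le9$. Thus $w$ is a key. ∎

**Lemma 8.** *For every $Y\in\mathcal Y$, the set $W(Y)$ contains a key. Each key belongs to $W(Y)$ for at most a fraction $\delta=(4/5)^{k-3}$ of the sets $Y\in\mathcal Y$.*

*Proof.* For $0\le h<k$, the set $Y$ contains $3h+1$ or $3h+2$. Moreover,
$$a^7ba^7=a\,(a^6ba^5)\,a^2,\qquad a^7ca^7=a^2\,(a^5ca^6)\,a,$$
and both words in parentheses belong to $K$. Choosing the appropriate one for each $h$ and concatenating gives a key in $W(Y)$.

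Now fix a key of the form (1). Its weight is $i+j+3r-14=3k$, so $r\ge k-1$. Suppose it belongs to $W(Y)$. Let $y_h\in Y$ be the position of the inserted word containing $\tau_h$. That word is spaced and belongs to $K$. Hence $\tau_h$ is low, high or matched in it, at height
$$\eta_h=i+3(h-1)-y_h.$$
The positions $y_h$ are nondecreasing, so $\eta_{h+1}\le\eta_h+3$.

We have $\eta_1\le i\le9$, so the first token is not high. A token that is not high has height at most $6$, and its successor has height at most $9$. Thus no token is high.

The successor of a low token has height at most $4$, so it is also low. But $\eta_r\ge i+3(r-1)-n=11-j\ge2$. Thus no token is low.

All tokens are therefore matched. The key alone determines the positions $y_h$, and these are strictly increasing. At least $r-2\ge k-3$ of them lie strictly between $0$ and $n$.

Let $f(\ell)$ be the number of compositions of $\ell$ into parts $1$ and $2$, with $f(0)=1$. Then $|\mathcal Y|=f(n)$. For $\ell,\ell'\ge1$,
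$$f(\ell+\ell')=f(\ell)f(\ell')+f(\ell-1)f(\ell'-1)\ge\tfrac54f(\ell)f(\ell').$$
Prescribed interior positions cut $[0,n]$ into intervals. The number of sets in $\mathcal Y$ containing these positions is the product of $f$ over the interval lengths. By the inequality, it is at most $(4/5)^{k-3}f(n)$. ∎

It remains to answer queries according to a language outside the hypothesis class. This adversary method is standard; see Angluin [1, 2] and Hellerstein et al. [3].

*Proof of Theorem 3.* Put $B=\bigcap_{Y\in\mathcal Y}L(\pi_Y)$. By Lemmas 7 and 8, each tree outside $B$ belongs to $L(\pi_Y)$ for at most a fraction $\delta<1$ of the sets $Y$. In particular, $B$ contains no code of a key.

We claim that no pattern $\beta$ has language $B$. Suppose otherwise. In case (iii), expand each variable of type $q$ into its two-edge head. This does not change the set of words coded by the derived trees. The smallest trees of $B$ are the codes of $a^n$, so the pattern is now a path with $n+1$ edges. Its variables of types other than $p$ derive only single edges. Hence the words coded in $B$ form $W(Y')$, where $Y'$ is the set of positions of type $p$.

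The word $d(aad)^{n+1}$ has weight $n$ and is not a key, so it belongs to $W(Y')$ by Lemma 7. It begins and ends with $d$ and has no factor $aaa$. This forces $Y'\in\mathcal Y$. By Lemma 8, $W(Y')$ contains a key, a contradiction.

Fix an answer to every possible query as if the target language were $B$. By the claim, every equivalence query has a counterexample. Let the oracle for $\pi_Y$ give this fixed answer whenever it is valid for $\pi_Y$.

Since $B\subseteq L(\pi_Y)$, a fixed answer can be invalid only if one particular tree outside $B$ belongs to $L(\pi_Y)$. That tree is the queried tree or the returned counterexample. Thus each answer is invalid for at most a fraction $\delta$ of the targets. Likewise, any output is correct for at most a fraction $\delta$ of them, because its language differs from $B$.

Choose $Y$ uniformly from $\mathcal Y$. For each outcome of its random choices, a learner making at most $J$ queries succeeds with probability at most $(J+1)\delta$. Averaging over these choices, success probability at least $1/2$ requires $J\ge1/(2\delta)-1$. ∎

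Corollary 1 follows from Theorems 1 and 3. For Corollary 2, use case (i) and give every other predicate only its one fact.

## 4 Conclusions

We have shown that separation is the exact condition on a nonempty set of facts under which one rule is polynomially learnable, from one positive example and membership queries, over every background with those facts. With one edge label, learning remains efficient over the background of all ordered trees, but another fixed background requires exponentially many queries.

The characterization concerns sets of facts and does not classify individual non-separating backgrounds. Our nearly linear bound uses randomization, and our deterministic bound is quadratic. The hard background has constant edges in its recursive rules. It would be interesting to know whether every one-label pFOTS whose only constant edge is in its fact is polynomially learnable.
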